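# The price of anytime risk control with active labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An active, anytime-valid risk controlling prediction set (RCPS) chooses which points to label and lowers its threshold as evidence accumulates. Every safe threshold has its own best labeling policy, but the labels can only be bought once. We determine what this conflict costs, among all valid procedures and with no smoothness, overlap or predictor accuracy assumptions. Certifying one threshold $\beta$ at error level $\alpha\to0$ takes $(1+o(1))\log(1/\alpha)/c(\beta)$ labels, where $c(\beta)$ solves an explicit scalar equation. One procedure, which does not know the distribution, comes within a factor $e$ of this limit at all thresholds of any countable set simultaneously. No smaller factor is possible, even for a procedure tailored to the distribution. For miscoverage at risk level $\theta$, with sets smaller than the whole label space, the factor is at most $1/(1-\sqrt\theta)$, and an excess of order $\sqrt\theta$ is unavoidable. On a finite grid of thresholds, one procedure attains the best factor for every distribution. Betting supermartingales cannot do this: they can lose a factor arbitrarily close to $e$ on problems where the best factor is 1.

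## 1 Introduction

An RCPS (Bates et al., 2021) calibrates a threshold $\beta\in[0,1]$ so that the risk $\rho(\beta)=\mathbb E[r(X,Y,\beta)]$ of a black-box model is at most $\theta\in(0,1)$ with high probability. Xu, Karampatziakis and Mineiro (2024) made this calibration sequential and active. Their method sees each covariate, decides whether to pay for its label, and maintains a threshold $\widehat\beta_t$ that is safe at all times. They evaluate it by plotting $\widehat\beta_t$ against the number of labels. We ask how low this whole curve can be.

**Example: image classification.** Let $\mathcal C(x,\beta)$ be a set of classes that grows with $\beta$, and let $r(x,y,\beta)=\mathbf 1\{y\notin\mathcal C(x,\beta)\}$ be the *miscoverage loss*. Labels are most useful on images whose coverage is uncertain, and which images these are depends on $\beta$. Labels bought to certify a large set early may say little about the smaller set that we want later. This conflict is absent when every point is labeled, and also when only one hypothesis is tested.

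We make one assumption throughout.

**Assumption 1.** The spaces $\mathcal X,\mathcal Y$ are standard Borel. The loss $r\in[0,1]$ is measurable, nonincreasing in $\beta$, and zero at $\beta=1$. For each $\beta$, the worst loss $\bar r(x,\beta)=\sup_y r(x,y,\beta)$ is attained at a measurable $\bar y(x,\beta)$.

The last condition is automatic for finite $\mathcal Y$.

**Our contributions.**

1. *The attainable label costs.* In Section 2 we show that every valid procedure induces a deterministic object with the same label costs, which we call a nested design. Conversely, the best nested design can be matched to first order without knowing the distribution.
2. *The price of serving all thresholds.* In Section 3 we show that the worst-case price is exactly $e$ (Theorem 6). For miscoverage with sets smaller than $\mathcal Y$, it is $1+\Theta(\sqrt\theta)$ (Theorem 7).
3. *A limit of betting.* Procedures based on the usual wealth processes can lose a factor arbitrarily close to $e$, whatever their policies, predictors and bets (Theorem 8). Our procedure avoids this with bets that depend on the covariate.

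**Related work.** Xu et al. (2024) optimize a quadratic lower bound on the growth of the wealth at one threshold. The closest optimality result is due to Zhou, Xie and Liu (2026). For a finite pool and a fixed predictor, they find the growth-optimal design and prove first-order optimality for one terminal decision, among tests that bet on the prediction-corrected estimate. We allow all valid procedures and arbitrary covariate distributions, and we optimize the whole calibration curve. Section 5 discusses other work and the origins of our tools.

## 2 Label complexity of anytime-valid risk control

The points $(X_t,Y_t)$ are i.i.d. from $P$. A *procedure* chooses a policy $q_t:\mathcal X\to[0,1]$ from its past observations and internal randomness. It sees $X_t$, draws $L_t\sim\mathrm{Bern}(q_t(X_t))$, sees $Y_t$ if $L_t=1$, and outputs $\widehat\beta_t$. It has *level* $\alpha$ if, for every distribution $Q$,

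$$\mathbb P_Q\big(\rho_Q(\widehat\beta_t)\le\theta\text{ for all }t\big)\ge1-\alpha .$$

Write $\ell=\log(1/\alpha)$ and

$$\tau_\beta=\inf\{t:\widehat\beta_t\le\beta\},\qquad N_\beta=\sum_{t\le\tau_\beta}L_t ,$$

with $N_\beta=\infty$ if $\tau_\beta=\infty$. We count only labels. A budget $B$ on the fraction of labeled points can always be met by first discarding each point with probability $1-B$.

The thresholds of interest form the interval

$$\mathcal B_P=\{\beta:\rho(\beta)<\theta<\mathbb E\,\bar r(X,\beta)\}.$$

These are strictly safe, but the covariates alone cannot show it. For $S\subseteq[0,1]$, let $S_P=S\cap\mathcal B_P$.

A *design* is an integrable function $\mu:\mathcal X\to[0,\infty)$. Its cost is $|\mu|=\mathbb E\mu(X)$. Let $P_x$ be the law of $Y$ given $X=x$, and let $d_Q(x)=\mathrm{KL}(P_x\|Q_x)$. The *information* of a design is

$$I_\beta(\mu)=\inf\{\mathbb E[\mu(X)d_Q(X)]:\ Q\text{ has the covariate law of }P,\ \rho_Q(\beta)\ge\theta\},$$

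with $0\cdot\infty=0$. It is nondecreasing in $\mu$ and $\beta$. As an infimum of linear functions of $\mu$, it is positively homogeneous and superadditive.

Define the conditional KL upper confidence bound

$$U_c(x,\beta)=\sup\{\mathbb E_{Y\sim Q_x}r(x,Y,\beta):\mathrm{KL}(P_x\|Q_x)\le c\}.$$

Put $g=\bar r-r$. For a design $\mu>0$, a number $\Lambda\ge0$ and a measurable $a:\mathcal X\to[0,1]$, let

$$J_\beta(\mu,\Lambda,a)=\mathbb E\Big[\mu\Big\{\log\Big(a+\frac{\Lambda g}{\mu}\Big)+1-a\Big\}+\Lambda(\theta-\bar r)\Big].$$

**Lemma 1.** The function $U_c(\cdot,\beta)$ is measurable. For every $\beta$ and $c>0$,

$$J_\beta(\mu,\Lambda,a)\le I_\beta(\mu),\qquad J_\beta(\mu,\Lambda,a)\le c|\mu|+\Lambda(\theta-\mathbb E U_c).$$

If $\beta\in\mathcal B_P$, then $I_\beta(\mu)=\max_{\Lambda,a}J_\beta(\mu,\Lambda,a)$.

The proof is in Section 4.1.

Convexity of KL makes $U_c$ concave in $c$. By Pinsker's inequality, $\mathbb EU_c\to\rho(\beta)$ as $c\to0$. Mixing $P_x$ with a point mass at $\bar y$ shows that $U_c\to\bar r$ as $c\to\infty$. So for $\beta\in\mathcal B_P$ there is a unique $c(\beta)>0$ with

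$$\mathbb E\,U_{c(\beta)}(X,\beta)=\theta. \tag{1}$$

Let $u_\beta(x)\in[0,1/c(\beta)]$ be the right derivative of $c\mapsto U_c(x,\beta)$ at $c(\beta)$. We have $\mathbb Eu_\beta>0$, since $\mathbb E\bar r>\theta$.

**Proposition 2.** For $\beta\in\mathcal B_P$, every design satisfies $I_\beta(\mu)\le c(\beta)|\mu|$. The design

$$\mu^*_\beta=\frac{u_\beta}{c(\beta)\,\mathbb Eu_\beta}$$

has cost $1/c(\beta)$ and information 1. In particular, $c(\beta)$ is nondecreasing.

*Proof.* For $\mu>0$, the bound follows from Lemma 1 and (1). For general $\mu$, apply it to $\mu+\delta$ and let $\delta\downarrow0$. If $\rho_Q(\beta)\ge\theta$, concavity gives

$$\theta\le\mathbb E\big[U_{c(\beta)}+u_\beta\,(d_Q-c(\beta))\big].$$

By (1), this says that $\mathbb E[\mu^*_\beta d_Q]\ge1$. ∎

### 2.1 Nested designs

Let $S$ be finite. A *nested design* is a family $(\mu_\beta)_{\beta\in S_P}$ with $I_\beta(\mu_\beta)\ge1$ for each $\beta$, and $\mu_\beta\ge\mu_{\beta'}$ whenever $\beta<\beta'$. The ordering expresses that labels cannot be returned. Define the *price*

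$$\kappa(P,S)=\inf_{\text{nested designs}}\ \max_{\beta\in S_P}c(\beta)|\mu_\beta| ,$$

with $\kappa=1$ if $S_P$ is empty. By Proposition 2, $\kappa\ge1$, with equality for a single threshold.

**Proposition 3.** If a level-$\alpha$ procedure has $\mathbb EN_\beta<\infty$ on $S_P$, then there is a nested design with $\mathbb EN_\beta=\ell|\mu_\beta|$ on $S_P$. In particular, $\mathbb EN_\beta\ge\ell/c(\beta)$ always holds on $\mathcal B_P$.

*Proof.* Let $\mu_\beta(x)=\ell^{-1}\mathbb E\sum_{t\le\tau_\beta}q_t(x)$. These functions are ordered because the $\tau_\beta$ are. Both $q_t$ and $\{t\le\tau_\beta\}$ are determined before $X_t$ is drawn, so $\mathbb EN_\beta=\ell|\mu_\beta|$.

Let $Q$ have the covariate law of $P$ and $\rho_Q(\beta)>\theta$. Then $\mathbb P_Q(\tau_\beta<\infty)\le\alpha$. Apply the chain rule and data processing to the observations up to time $\tau_\beta\wedge T$. Writing $\mathrm{kl}$ for the Bernoulli divergence, we get

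$$\mathrm{kl}\big(\mathbb P_P(\tau_\beta\le T),\mathbb P_Q(\tau_\beta\le T)\big)\le\mathbb E\sum_{t\le\tau_\beta}q_t(X_t)d_Q(X_t). \tag{2}$$

The right side is $\ell\,\mathbb E[\mu_\beta d_Q]$. The left side has limit inferior at least $\ell$ as $T\to\infty$.

If $\rho_Q(\beta)=\theta$, mix each $Q_x$ with weight $\varepsilon$ on $\bar y$. This makes the risk exceed $\theta$ and increases $d_Q$ by at most $-\log(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $I_\beta(\mu_\beta)\ge1$. ∎

### 2.2 Covariate-dependent bets

We now turn designs into procedures. Fix a countable algebra that generates the Borel sets of $\mathcal X$. Let $\mathcal H$ be the class of simple functions on this algebra with positive rational values. A *plan* $\pi$ consists of:

- thresholds $\beta_1>\dots>\beta_K$ in $S$;
- designs $\mu_1\le\dots\le\mu_K$ in $\mathcal H$;
- rationals $\Lambda_k>0$ and functions $a_k\in\mathcal H$ with $a_k\le1$.

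Write $J_k=J_{\beta_k}(\mu_k,\Lambda_k,a_k)$ and $\mu_0=0$.

The plan runs in $K$ stages of $T=\lceil\ell^2\rceil$ points each. Stage $i$ uses the policy $q_t=\ell(\mu_i-\mu_{i-1})/T$, so the first $k$ stages use $\ell|\mu_k|$ labels in expectation. After stage $k$, we compute

$$M_k=\prod_{t\le kT}\Big(1+\lambda_t(X_t)\Big(\theta-\widehat r(X_t)-\frac{L_t}{q_t(X_t)}\big(r(X_t,Y_t,\beta_k)-\widehat r(X_t)\big)\Big)\Big), \tag{3}$$

where

$$\lambda_t=\frac{\Lambda_kq_t}{\mu_k},\qquad \widehat r=\bar r(\cdot,\beta_k)-\frac{(1-a_k)\mu_k}{\Lambda_k}.$$

A factor with $q_t(X_t)=0$ is read as 1.

This has the form of the wealth process of Xu et al., except that the bet depends on the covariate. A single factor can therefore have mean above 1 under the null. Validity comes from the fact that *the total bet is the same at every $x$*.

**Proposition 4.** There is a constant $C_\pi$, depending only on the plan, such that the following holds for $\ell\ge C_\pi$. The policies are at most 1, and $M_k>0$. If $\rho_Q(\beta_k)\ge\theta$, then $\mathbb E_QM_k\le1$. Under every $P$,

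$$\mathbb E(\log M_k-\ell J_k)^2\le C_\pi\ell .$$

*Proof.* Put $A=a_k+\Lambda_kg/\mu_k$ and $f=\Lambda_k(\theta-\bar r)/\mu_k+1-a_k$. The $t$th factor is $F_t=1+q_tf+L_t(A-1)$, evaluated at $(X_t,Y_t)$. The functions $f$ and $\log A$ are bounded, and $q_t=O(1/\ell)$. Hence $F_t>0$ for large $\ell$.

The factors are independent, $\mathbb E_QF_t=1+\mathbb E_Q[\lambda_t(X)(\theta-r)]$, and $\sum_{t\le kT}\lambda_t(x)=\ell\Lambda_k$. Using $1+z\le e^z$,

$$\mathbb E_QM_k\le\exp\{\ell\Lambda_k(\theta-\rho_Q(\beta_k))\}.$$

Next, $\log F_t$ equals $q_tf+O(\ell^{-2})$ if $L_t=0$, and $\log A+O(\ell^{-1})$ if $L_t=1$. Therefore

$$\mathbb E\log F_t=\mathbb E[q_t(\log A+f)]+O(\ell^{-2}),\qquad \mathbb E\log^2F_t=O(\ell^{-1}).$$

Summing over the $O(\ell^2)$ independent terms gives mean $\ell J_k+O(1)$ and variance $O(\ell)$. ∎

A *universal family* consists of one level-$\alpha$ procedure for each $\alpha$, constructed without reference to $P$.

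**Theorem 5.** Fix $r$ and $\theta$.

(a) Let $S$ be finite. For every $P$ with $S_P\ne\emptyset$, every level-$\alpha$ procedure satisfies

$$\max_{\beta\in S_P}\frac{\mathbb EN_\beta}{\ell/c(\beta)}\ge\kappa(P,S).$$

There is a universal family for which the left side tends to $\kappa(P,S)$ as $\alpha\to0$, for every such $P$.

(b) Let $S$ be countable and $C\ge1$. There is a universal family with the following property. Whenever $\kappa(P,S')\le C$ for all finite $S'\subseteq S$,

$$\limsup_{\alpha\to0}\frac{\mathbb EN_\beta}{\ell/c(\beta)}\le C\qquad\text{for every }\beta\in S_P .$$

The proof is in Section 4.2. Taking $S=\{\beta\}$ shows that $\ell/c(\beta)$ is the exact first-order label complexity of one threshold.

## 3 Optimal labeling policies for all thresholds

By Theorem 5, not knowing $P$ costs nothing to first order. It remains to find how large $\kappa$ can be.

**Theorem 6 (the price is $e$).**

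(a) Always $\kappa(P,S)\le e$. Hence, for any countable $S$, one universal family satisfies

$$\limsup_{\alpha\to0}\frac{\mathbb EN_\beta}{\log(1/\alpha)}\le\frac{e}{c(\beta)}\qquad\text{for every }P\text{ and every }\beta\in S_P.$$

(b) For every $\theta\in(0,1)$ and $C<e$, there are a miscoverage loss, a distribution $P$ and a finite $S$ with $\kappa(P,S)>C$. On this instance, for every $\alpha$, every level-$\alpha$ procedure has $\mathbb EN_\beta>C\log(1/\alpha)/c(\beta)$ at some $\beta\in S_P$.

If $S$ is the set of rational thresholds, monotonicity of $N_\beta$ extends (a) to every interior point of $\mathcal B_P$ at which $c$ is continuous.

*Proof of (a).* Let $S_P=\{\beta_1>\dots>\beta_K\}$. Put $n_k=1/c(\beta_k)$, which is nondecreasing, and $w_k=\mu^*_{\beta_k}/n_k$, which has unit cost. With $j(s)=\max\{j:n_j\le s\}$, define

$$\mu_{\beta_k}=\int_{n_1}^{e\,n_k}w_{j(s)}\,ds .$$

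These designs are ordered, and $|\mu_{\beta_k}|\le en_k$. For $s\ge n_k$ we have $j(s)\ge k$, so

$$I_{\beta_k}(w_{j(s)})\ge I_{\beta_{j(s)}}(w_{j(s)})=1/n_{j(s)}\ge1/s .$$

Superadditivity gives $I_{\beta_k}(\mu_{\beta_k})\ge\int_{n_k}^{en_k}ds/s=1$. Now apply Theorem 5(b). ∎

Part (b) is proved in Section 4.3.

The schedule in this proof has a simple description. With the $n$th label, it aims at the best threshold that could be certified if all $n$ labels were spent again from scratch. It therefore looks ahead of the current threshold, which is the target used by Xu et al.

The price is much smaller for miscoverage at the usual risk levels.

**Theorem 7 (miscoverage).** Suppose that $r\in\{0,1\}$ and that $\bar r(X,\beta)=1$ almost surely for each $\beta\in S_P$. For miscoverage, this means $\mathcal C(X,\beta)\ne\mathcal Y$. Then

$$\kappa(P,S)\le\frac1{1-\sqrt\theta}.$$

The supremum of $\kappa$ over such instances is at least $1+(\tfrac19-o(1))\sqrt\theta$ as $\theta\to0$, and it tends to $e$ as $\theta\to1$.

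The proof is in Section 4.4. By Theorem 5(b), one universal family is then within a factor $1.47$ of the limit at every threshold in $S_P$ when $\theta=0.1$, and within $1.12$ when $\theta=0.01$.

Finally, we show that covariate-dependent bets cannot be replaced by ordinary ones. Take the loss from the simulation of Xu et al.: $X$ is uniform on $[0,1)$ and $r=\mathbf 1\{X\ge\beta,Y=0\}$.

Call a procedure *drift-proof* if $\mathbb P(\tau_\beta<\infty)\le\alpha$ even when the law of $Y_t$ given $X_t$ is chosen from the observed past, as long as its risk at $\beta$ is always at least some constant $\theta'>\theta$. Under such drift, wealth processes with predictable scalar bets remain supermartingales at $\beta$. They also do so slightly above $\beta$, since the risk is 1-Lipschitz in $\beta$. By Ville's inequality, all procedures of Xu et al. are therefore drift-proof.

**Theorem 8 (betting can lose a factor $e$).** In this example, let $Y=1$ almost surely under $P$. For every $C<e$, there are $\theta$ and a finite $S$ such that $\kappa(P,S)=1$, while every drift-proof procedure, at every $\alpha$, has $\mathbb EN_\beta>C\ell/c(\beta)$ at some $\beta\in S_P$.

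The proof is in Section 4.5. On this instance, the family of Theorem 5(a) is first-order optimal at all thresholds of $S$ at once.

## 4 Omitted proofs

### 4.1 Proof of Lemma 1

Fix $x$ and $b\ge0$. We first show that

$$\psi_x(b):=\min_{Q_x}\{\mathrm{KL}(P_x\|Q_x)+b\,\mathbb E_{Q_x}g\}=\max_{a\in[0,1]}\{\mathbb E_{P_x}\log(a+bg)+1-a\}. \tag{4}$$

The Donsker–Varadhan inequality and $\log z\le z-1$ give

$$\mathbb E_{P_x}\log(a+bg)\le\mathrm{KL}(P_x\|Q_x)+a+b\,\mathbb E_{Q_x}g-1,$$

which proves "$\ge$".

For equality, let $a$ be the smallest number in $[0,1]$ with $\mathbb E_{P_x}[1/(a+bg)]\le1$. If $a>0$, this expectation equals 1 by continuity. Let $Q_x$ have density $1/(a+bg)$ with respect to $P_x$, with any missing mass added at $\bar y$, where $g=0$. Then $\mathbb E_{Q_x}[a+bg]=1$ and $\mathrm{KL}(P_x\|Q_x)\le\mathbb E_{P_x}\log(a+bg)$. This proves (4), with optimizers that are measurable in $(x,b)$.

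The function $c\mapsto\bar r-U_c$ is convex and nonincreasing. One-dimensional convex duality gives $\bar r-U_c=\sup_{b>0}(\psi_x(b)-c)/b$ for $c>0$. Rational $b$ suffice, so $U_c$ is measurable. Also $\psi_x(b)\le c+b(\bar r-U_c)$.

Put $\gamma=\mathbb E\bar r-\theta$. Applying (4) with $b=\Lambda/\mu(x)$ gives

$$\max_aJ_\beta(\mu,\Lambda,a)=\mathbb E[\mu\,\psi_X(\Lambda/\mu)]-\Lambda\gamma=\min_Q\{\mathbb E[\mu d_Q]+\Lambda(\mathbb E_Qg-\gamma)\}. \tag{5}$$

Both inequalities of the lemma follow, since $\rho_Q(\beta)\ge\theta$ means $\mathbb E_Qg\le\gamma$.

Finally, $v(z)=\inf\{\mathbb E[\mu d_Q]:\mathbb E_Qg\le z\}$ is convex and nonincreasing. It is finite for $z>0$, by mixing with $\bar y$. If $\beta\in\mathcal B_P$, then $\gamma>0$, so $v$ has a subgradient $-\Lambda\le0$ at $\gamma$. For this $\Lambda$, (5) equals $v(\gamma)=I_\beta(\mu)$. ∎

### 4.2 Proof of Theorem 5

The lower bound in (a) is Proposition 3. We prove the two upper bounds together.

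**Step 1: plans approximate nested designs.** Take a nested design on $\beta_1>\dots>\beta_K$ and $\varepsilon>0$. We claim that some plan has $J_k>1$ and $|\mu_k|\le|\mu_{\beta_k}|+\varepsilon$ for all $k$.

Replace $\mu_{\beta_k}$ by $(1+\delta)\mu_{\beta_k}+\delta$ for a small $\delta>0$. Lemma 1 supplies $\Lambda_k$ and $a_k$ with $J_k\ge1+\delta$. Replacing $a_k$ by $\max(a_k,\eta)$ lowers $J_k$ by at most $\eta$ times the cost of the design. So we may assume $a_k\ge\eta>0$ and $J_k>1$.

Approximate $\Lambda_k$ by positive rationals. Approximate the designs and the $a_k$ by members of $\mathcal H$, in $L^1$ and almost surely, keeping $a_k\in[\eta,1]$. Running maxima over $k$ restore the ordering of the designs. The bounds

$$\mu\log\eta\le\mu\{\log(a+\Lambda g/\mu)+1-a\}\le\Lambda$$

give uniform integrability. Hence the values $J_k$ converge, which proves the claim.

**Step 2: the procedure.** Enumerate the plans, and enumerate $S$ as $\beta^{(1)},\beta^{(2)},\dots$. Label a pilot sample of $\lceil\sqrt\ell\rceil$ points. For the first $m$ plans and the first $m$ thresholds, estimate $J_k$, $|\mu_k|$, $\rho(\beta)$ and $\mathbb E\bar r(X,\beta)$ by pilot averages, which we denote by hats. Each is an average of a known bounded function. Let $\mathcal G$ be the event that all errors are at most $1/m$.

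By Chebyshev's inequality and Proposition 4, we can let $m=m(\ell)\to\infty$ so slowly that the following hold for every $P$ and each of the first $m$ plans:

1. $\mathbb P(\mathcal G^c)\le\ell^{-1/4}$;
2. $\ell\ge C_\pi$ and $\sup_x\mu_K(x)\le\ell^{1/8}$;
3. $\mathbb P(M_k<2K/\alpha)\le\ell^{-1/4}$ whenever $J_k\ge1+1/m$.

If $\ell$ is too small to allow $m=1$, go directly to the fallback described below. Otherwise define

$$\widehat n_\pi(\beta)=\min\{\widehat{|\mu_k|}+1/m:\ \beta_k\le\beta,\ \widehat J_k\ge1+2/m\},\qquad\widehat n(\beta)=\min_\pi\widehat n_\pi(\beta),$$

where $\min\emptyset=\infty$ and $\pi$ ranges over the first $m$ plans. Put $\widehat R_\pi(\beta)=\widehat n_\pi(\beta)/\widehat n(\beta)$ if $\beta$ is among the first $m$ thresholds, $\widehat n(\beta)<\infty$, and

$$\widehat\rho(\beta)+1/m<\theta<\widehat{\mathbb E}\,\bar r(X,\beta)-1/m .$$

Otherwise put $\widehat R_\pi(\beta)=0$. Select the plan $\widehat\pi$ that minimizes

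$$\max_{\beta\in S}\widehat R_\pi(\beta)\quad\text{in case (a)},\qquad\sum_j2^{-j}\min\{1,(\widehat R_\pi(\beta^{(j)})-C)^+\}\quad\text{in case (b)}.$$

Run $\widehat\pi$ on fresh data. After stage $k$, certify $\beta_k$ if $M_k\ge2K/\alpha$.

Then start a *fallback* that labels every further point. After $n$ such points, it certifies each $\beta^{(j)}$, $j\le n$, whose empirical risk on these points is at most $\theta-\sqrt{(\ell+\log(4n^3))/(2n)}$. At all times, $\widehat\beta_t$ is the smallest threshold certified so far, or 1 if there is none.

**Step 3: validity.** Given the pilot, Proposition 4 and Markov's inequality bound the probability of a false certificate during the plan by $\alpha/2$. Hoeffding's inequality bounds the same probability for the fallback by $\sum_n\alpha/(4n^2)<\alpha/2$.

**Step 4: cost.** Fix $P$, and set $C=\kappa(P,S)$ in case (a). The limits in this paragraph are uniform over pilot samples in $\mathcal G$. On $\mathcal G$, we have $\widehat R_\pi(\beta)=0$ for $\beta\notin S_P$. If $\beta\in S_P$, $\beta_k\le\beta$ and $J_k>1$, then

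$$1<J_k\le I_{\beta_k}(\mu_k)\le I_\beta(\mu_k)\le c(\beta)|\mu_k| .$$

Thus $\widehat n(\beta)\ge1/c(\beta)$. Step 1, applied to $\mu^*_\beta$, then gives $\widehat n(\beta)\to1/c(\beta)$. In particular, $\widehat R_\pi(\beta)$ is eventually given by the ratio formula. Step 1 also provides, for each finite $S'\subseteq S$ and $\varepsilon>0$, a fixed plan that eventually has $\widehat R_\pi\le C+\varepsilon$ on $S'$. So the minimized objective is at most $C+o(1)$ in case (a) and tends to zero in case (b).

In both cases, each fixed $\beta\in S_P$ has $\widehat n_{\widehat\pi}(\beta)\le(C+o(1))/c(\beta)$ on $\mathcal G$. The stage $k$ that attains this value satisfies $\beta_k\le\beta$, $J_k\ge1+1/m$ and $|\mu_k|\le\widehat n_{\widehat\pi}(\beta)$.

The probability that $\mathcal G$ fails or that this stage fails to certify is at most $2\ell^{-1/4}$. After either failure, the rest of the plan uses at most $\ell^{9/8}$ labels in expectation. By Hoeffding's inequality, the fallback then certifies $\beta$ with $O(\ell)$ labels in expectation. Therefore

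$$\mathbb EN_\beta\le\lceil\sqrt\ell\rceil+\frac{(C+o(1))\,\ell}{c(\beta)}+2\ell^{-1/4}\big(\ell^{9/8}+O(\ell)\big)=\frac{(C+o(1))\,\ell}{c(\beta)} .\qquad∎$$

### 4.3 Proof of Theorem 6(b)

We use a fractional form of the lower bound for online bidding (Chrobak et al., 2008).

**Lemma 9.** Let $h=K^{-1/2}$ and $s_j=s_0e^{jh}$ for $1\le j\le K$, with $s_0>0$. Let $z_{k,j}\ge0$ be nondecreasing in $k$, with $\sum_{j\ge k}z_{k,j}/s_j\ge1$ for each $k\le K$. Then some $k$ has $\sum_jz_{k,j}\ge e_Ks_k$, where $e_K=e^{1-h}/(1+h)\to e$.

*Proof.* Put $z_{0,j}=0$, $Z_k=\sum_jz_{k,j}$ and $C=\max_kZ_k/s_k$. Sum the $K$ constraints and use $ne^{-nh}\le1/(eh)$:

$$K\le\sum_{i\le j}(j-i+1)\frac{z_{i,j}-z_{i-1,j}}{s_j}\le\frac{e^{h-1}}h\sum_i\frac{Z_i-Z_{i-1}}{s_i}.$$

Summation by parts bounds the last sum by $C\{1+(K-1)(1-e^{-h})\}\le C(1+Kh)$. Since $Kh=1/h$, this gives $C\ge e_K$. ∎

Take $\mathcal X=\{0,\dots,K\}$, $\mathcal Y=\{0,1\}$ and $S=\{\beta_1>\dots>\beta_K\}\subset[0,1)$. At $\beta_k$, the prediction set is $\mathcal Y$ for $x=0$, empty for $1\le x<k$, and $\{1\}$ for $x\ge k$. For $j\ge1$ and a small $\gamma>0$, let

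$$\mathbb P(X=j)=m:=(\theta+\gamma)/K,\qquad \mathbb P(Y=1\mid X=j)=\eta_j:=e^{-jh}.$$

The remaining mass is at $x=0$. Then $S_P=S$, and $\rho_Q(\beta_k)\ge\theta$ is equivalent to $m\sum_{j\ge k}Q_j(1)\le\gamma$.

Choosing $Q_j(1)=\gamma/(Km)$ for $j\ge k$, and $Q_j=P_j$ otherwise, gives

$$I_{\beta_k}(\mu)\le\sum_{j\ge k}m\,\mu(j)\,\mathrm{kl}\big(\eta_j,\gamma/(Km)\big).$$

Every null distribution has $Q_k(1)\le\gamma/m$. The unit-cost design supported on $\{k\}$ therefore shows that $c(\beta_k)\ge\mathrm{kl}(\eta_k,\gamma/m)$.

As $\gamma\to0$, both $\mathrm{kl}(\eta_j,\gamma/(Km))$ and $\mathrm{kl}(\eta_j,\gamma/m)$ are $(1+o(1))\,e^{-jh}\log(1/\gamma)$. So Lemma 9 applies to any nested design, with $z_{k,j}=m\mu_{\beta_k}(j)$ and $s_0=(1-o(1))/\log(1/\gamma)$. It gives $\kappa(P,S)\ge(1-o(1))e_K$. Take $K$ large and then $\gamma$ small. The statement about procedures follows from Theorem 5(a). ∎

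### 4.4 Proof of Theorem 7

For $\theta>2/5$, the upper bound exceeds $e$ and follows from Theorem 6. For the upper bound we may thus assume $\theta\le2/5$.

If the conditional mean of the loss is $p$, then $U_c$ equals

$$U(p,c)=\max\{v:\mathrm{kl}(p,v)\le c\}.$$

This function is continuous and jointly concave. Since $U\ge1-e^{-c}$, any solution of $\mathbb EU=\theta$ has $c\le\log(5/3)$. Put $u=\partial_cU$ and $\nu=u+U$.

The optimal designs, which are proportional to $u$, need not be ordered. The next lemma shows that the larger function $\nu$ can fall, as $p$ grows, only where $p$ is large, and only at a rate controlled by the growth of $U$.

**Lemma 10.** The function $\nu$ is continuous on $[0,1]\times(0,\infty)$, is at least 1, and equals 1 for $p\in\{0,1\}$. For $0<p<1$ and $0<c\le\log(5/3)$:

1. $\partial_c\nu\le0$ and $\partial_c(c\nu)\ge\frac12\partial_cU$;
2. $\partial_p(c\nu)\le\frac12\partial_pU$;
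3. $c(\nu-1)\,\partial_p\nu\ge-\frac14\mathbf 1\{p>\frac14\}\,\partial_pU$.

*Proof.* Let $D=U-p$, $\omega=\operatorname{logit}U-\operatorname{logit}p$ and $V=p(1-p)$. Define $\chi=c/(D\omega)$ and $\phi=\omega V/D$. Differentiating $\mathrm{kl}(p,U)=c$ gives

$$u=\frac{U(1-U)}D,\qquad\partial_pU=u\omega,\qquad\partial_c\omega=\frac1D,\qquad\partial_p\omega=\frac\omega D-\frac1V .$$

Also $\nu-1=1/(e^\omega-1)$ and $-d\nu/d\omega=\nu(\nu-1)=uV/D$. Hence

$$c\,\partial_c\nu=-\nu\,\frac{\chi\omega}{e^\omega-1},\qquad c\,\partial_p\nu=\chi(1-\phi)\,\partial_pU. \tag{6}$$

Let $V_s$ be the variance of the Bernoulli law with logit equal to $\operatorname{logit}p+s$. Then

$$D=\int_0^\omega V_s\,ds,\qquad c=\int_0^\omega(\omega-s)V_s\,ds .$$

So $\chi$ is the mean of $1-s/\omega$ under the weights $V_s$. Since $e^sV_s$ is increasing, comparison with the weights $e^{-s}$ yields

$$\chi\le\chi_0:=\frac1{1-e^{-\omega}}-\frac1\omega,\qquad\phi\le\frac\omega{1-e^{-\omega}}=1+\omega\chi_0 .$$

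The bounds $1/z\le\coth z\le1/z+z/3$ give $\frac12\le\chi_0\le\frac12+\frac\omega{12}$. Since $(e^\omega-1)/\omega\ge(1+\omega/6)^2$, we obtain

$$\frac{\omega\chi_0^2}{e^\omega-1}\le\frac14,\qquad\frac{\omega\chi_0}{e^\omega-1}\le\frac12 .$$

Together with (6) and $\nu\ge u$, these prove claim 1, and claim 3 for $p>1/4$.

For the remaining claims there are three cases.

- *$U\le1-p$.* Here $V_s\ge V$ on $[0,\omega]$, and $V_{\omega-s}\ge V_s$ for $s\le\omega/2$. Hence $\phi\le1$ and $\chi\le\frac12$, so $0\le\chi(1-\phi)\le\frac12$. Every $p\le1/4$ falls in this case, because then $\mathrm{kl}(p,1-p)\ge\frac12\log3>c$. This completes claim 3.
- *$p\ge1/2$.* Here $V_s\le V$, so $\chi(1-\phi)\le0$.
- *$1/4<p<1/2$ and $U>1-p$.* Here $\mathrm{kl}(\frac12,U)\le c\le\mathrm{kl}(\frac12,\frac9{10})$, so $U\le\frac9{10}$. Thus $\omega\le\log27$ and $\chi<0.78$. Pinsker's inequality gives $\chi\phi=cV/D^2\ge2V\ge\frac38$. Hence $\chi(1-\phi)<\frac12$.

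This proves claim 2.

Finally, $\omega\to\infty$ as $p\to0$ because $U\ge1-e^{-c}$, and as $p\to1$ because $c\le D\omega$. Both limits are locally uniform in $c$. So $\nu\to1$, in agreement with $U(0,c)=1-e^{-c}$ and $U(1,c)=1$. ∎

**Upper bound.** Let $S_P=\{\beta_1>\dots>\beta_K\}$, and let $p_k(x)$ be the conditional mean loss at $\beta_k$. Interpolate linearly to get a nondecreasing path $p_s(x)$, $s\in[1,K]$. Define $c_s$ by $\mathbb EU(p_s,c_s)=\theta$. It is continuous and nonincreasing. Dots denote derivatives in $s$.

On $(k,k+1)$, concavity gives $0\le\partial_pU\,\dot p\le1/(s-k)$ and $0\le u\le1/c$. If $p_s(x)\in\{0,1\}$ there, then $p_s(x)$ is constant on that interval. We then read the terms containing $\dot p$ as zero, and claim 1 holds trivially. By dominated convergence and the implicit function theorem, $c_s$ is continuously differentiable on $(k,k+1)$, with

$$\mathbb E[\partial_pU\,\dot p]=|\dot c|\,\mathbb Eu. \tag{7}$$

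By claims 1 and 2, $c\nu-U/2$ is nonincreasing along the path for each $x$. Since $\mathbb EU=\theta$ is constant,

$$G_s=\frac1{(1-\theta)\,c_s\,\mathbb E\nu_s}$$

is nondecreasing. Moreover, $\mathbb Eu=\mathbb E\nu-\theta\ge(1-\theta)\mathbb E\nu$, so $\mu^*_{\beta_k}\le G_k\nu_k$. Define

$$\xi_s=\mathbf 1\{p_K>\tfrac14\}\int_1^s\frac{G^2}{2c}\,\partial_pU\,\dot p\;ds',\qquad\mu_s=G_s+\sqrt{G_s^2(\nu_s-1)^2+\xi_s}.$$

By claims 1 and 3, the expression under the root is nondecreasing in $s$. Also $G_s\nu_s\le\mu_s\le G_s\nu_s+\sqrt{\xi_s}$. So the $\mu_k$ are ordered and have information at least 1.

It remains to bound their costs. Since $\mathbb Eu\le(\mathbb E\nu)^2$, equation (7) gives

$$\mathbb E\xi_s\le\frac1{(1-\theta)^2}\int_1^s\frac{|\dot c|}{2c^3}\,ds'\le\frac1{4(1-\theta)^2c_s^2}.$$

Markov's inequality gives $\mathbb P(p_K>1/4)\le4\theta$. By Cauchy–Schwarz, $\mathbb E\sqrt{\xi_s}\le\sqrt\theta/((1-\theta)c_s)$. Therefore

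$$c_k|\mu_k|\le\frac{1+\sqrt\theta}{1-\theta}=\frac1{1-\sqrt\theta}.$$

**Lower bound as $\theta\to1$.** Use the instance of Section 4.3 with $\gamma=1-\theta$. The point $x=0$ then has no mass, so $\bar r=1$ almost surely. For each $K$, we get $\kappa\ge(1-o(1))e_K$.

**Lower bound as $\theta\to0$.** Fix a small $\theta$ and put $\vartheta=\theta/(1-\theta)$. Take $\mathcal X=\{0,1\}$ with $\mathbb P(X=1)=m=\theta(1-\eta)$, two thresholds $\beta_1>\beta_2$, and $\bar r=1$. At $x=0$, the loss is almost surely 0 at both thresholds. At $x=1$, its mean is $1-\eta$ at $\beta_1$ and 1 at $\beta_2$. The asymptotic equivalences below are as $\eta\to0$.

We have $c(\beta_2)=\log\frac{1-m}{1-\theta}\sim\eta\vartheta$ and $I_{\beta_2}(\mu)\le c(\beta_2)(1-m)\mu(0)$. Consider a nested design whose two ratios $c(\beta_k)|\mu_{\beta_k}|$ are at most $C$. It must spend at least $1/c(\beta_2)$ at $x=0$ to certify $\beta_2$, so

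$$m\,\mu_{\beta_1}(1)\le m\,\mu_{\beta_2}(1)\le\frac{C-1}{c(\beta_2)},\qquad(1-m)\,\mu_{\beta_1}(0)\le\frac C{c(\beta_1)}. \tag{8}$$

For $\delta\in(0,1)$, raise the mean loss at $\beta_1$ to $1-\eta(1-\delta)$ at $x=1$. Then raise it at $x=0$ until the risk equals $\theta$. The resulting $Q$ has

$$d_Q(0)\sim\eta\vartheta(2-\delta),\qquad d_Q(1)\sim\eta f(\delta),\qquad f(\delta)=-\delta-\log(1-\delta)\ge\delta^2/2 .$$

By (1), $c(\beta_1)\ge\min\{d_Q(0),d_Q(1)\}$. Taking $\delta=2\sqrt\vartheta$ gives $c(\beta_1)\ge(1-o(1))\,2\eta\vartheta(1-\sqrt\vartheta)$.

Now take $\delta=4\sqrt\vartheta$ in $1\le\mathbb E[\mu_{\beta_1}d_Q]$ and use (8). If $C$ exceeds the supremum of $\kappa$, such a design exists for every $\eta$. Letting $\eta\to0$ gives

$$1\le C\,\frac{1-2\sqrt\vartheta}{1-\sqrt\vartheta}+(C-1)\frac{f(4\sqrt\vartheta)}\vartheta .$$

The first fraction is at most $1-\sqrt\vartheta$, and $f(4\sqrt\vartheta)/\vartheta\to8$ as $\theta\to0$. Hence $C-1\ge(\frac19-o(1))\sqrt\theta$. ∎

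### 4.5 Proof of Theorem 8

Let $h=K^{-1/2}$, $v_k=e^{(k-K)h}$ and $\beta_k=1-v_k$ for $1\le k\le K$, and put $\beta_0=1$. Cell $j$ is the interval $[\beta_j,\beta_{j-1})$, and $m_j$ is its length. Take $S=\{\beta_1,\dots,\beta_K\}$ and $\theta<\min_jm_j$.

Here $U_c(x,\beta)=(1-e^{-c})\mathbf 1\{x\ge\beta\}$, so

$$c(\beta_k)=-\log(1-\theta/v_k)\ge\theta/v_k,\qquad\mu^*_{\beta_k}=\frac{\mathbf 1\{x\ge\beta_k\}}{v_k\,c(\beta_k)} .$$

The function $v\mapsto-v\log(1-\theta/v)$ is decreasing. So these designs are already ordered, and $\kappa(P,S)=1$.

Now take a drift-proof procedure. We may assume that all $\mathbb EN_{\beta_k}$ are finite. Let $b_t(k)$ be the smallest of the averages of $q_t$ over cells $1,\dots,k$, and put $b_t(K+1)=0$.

Fix $k$ and $\varepsilon>0$. At time $t$, let an adversary select a cell $j\le k$ that attains $b_t(k)$. On that cell only, it sets $Y_t=0$ with probability $(1+\varepsilon)\theta/m_j$. The risk at $\beta_k$ is then $(1+\varepsilon)\theta$ at every step. If $\theta$ is small enough in terms of $K$ and $\varepsilon$, the conditional divergence of the $t$th observation is

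$$-m_j\,b_t(k)\log\big(1-(1+\varepsilon)\theta/m_j\big)\le(1+2\varepsilon)\,\theta\,b_t(k).$$

The chain rule behind (2) also applies to this adaptive alternative. It gives

$$\ell\le(1+2\varepsilon)\,\theta\;\mathbb E\sum_{t\le\tau_{\beta_k}}b_t(k).$$

Consequently, the numbers

$$z_{k,j}=\frac{v_j}\ell\,\mathbb E\sum_{t\le\tau_{\beta_k}}\big(b_t(j)-b_t(j+1)\big),\qquad s_j=\frac{v_j}{(1+2\varepsilon)\theta}$$

satisfy the hypotheses of Lemma 9. Moreover,

$$\sum_jv_j\big(b_t(j)-b_t(j+1)\big)=\sum_jm_jb_t(j)\le\int_0^1q_t(x)\,dx,$$

so $\sum_jz_{k,j}\le\mathbb EN_{\beta_k}/\ell$. Hence some $k$ has

$$\mathbb EN_{\beta_k}\ge e_Ks_k\,\ell\ge\frac{e_K}{1+2\varepsilon}\cdot\frac\ell{c(\beta_k)} .$$

Take $K$ large and $\varepsilon$ small. ∎

## 5 Additional related work

The change of measure in Proposition 3 is standard in sequential design (Chernoff, 1959; Garivier and Kaufmann, 2016). Spending a vanishing share of the labels on a pilot goes back to Kiefer and Sacks (1963). The index $U_c$ is that of Cappé et al. (2013), and (4) is a form of the duality of Honda and Takemura (2010). For one threshold and finitely many covariate values, $1/c(\beta)$ is a characteristic time of Chernoff's type. Spertus, Sridhar and Stark (2024) and Hait (2026) study this stratified testing problem.

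The constant $e$ is the optimal ratio for randomized online bidding (Chrobak et al., 2008), and the schedule in Theorem 6 and Lemma 9 adapt ideas from that problem. Our contribution is the exact reduction of active risk control to nested designs, the instances showing that risk control is as hard as bidding, and Theorems 7 and 8.

Zrnic and Candès (2024) develop active inference with asymptotic validity. Csillag, Struchiner and Goedert (2025) and Hsu and Shekhar (2026) give e-value methods with adaptive queries. Hultberg, Zachariah and Ribeiro (2026) obtain rate-optimal corrections for anytime-valid risk control when every point is labeled.

Ramdas et al. (2022) showed, for exchangeability, that supermartingales can be weaker than general e-processes. Products that are valid only over a complete block also appear in the $k$-sample e-values of Turner, Ly and Grünwald (2024). In Theorem 8, the gap arises for the mean of a bounded variable, because the labeling policy changes over time.

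## 6 Conclusion, limitations, and future work

We have determined the first-order label cost of active, anytime-valid risk control. Equation (1) gives the cost of one threshold, and nested designs give the cost of many. Serving all thresholds costs a factor of exactly $e$ in the worst case, and $1+\Theta(\sqrt\theta)$ for miscoverage with sets smaller than the label space.

Validity and our lower bounds hold at every $\alpha$. Our upper bounds are limits as $\alpha\to0$ for fixed $P$ and $\beta$, and they treat unlabeled points as free. The universal procedure enumerates plans, so it establishes what is attainable rather than giving a practical algorithm, and we have run no experiments. Proposition 4 remains valid for plans computed from a pretrained model, which is a natural route to an implementation. Finite-sample upper bounds, and the exact worst-case price for miscoverage at each $\theta$, remain open.
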